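\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Commitment capacity of a pure-loss channel against cheaters who passively collect a fraction of the lost light}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secret key rates increase if the adversary is assumed to collect only a fraction $\kappa$ of the light lost in transmission. We show that the same assumption permits tasks that are impossible without it. Two mutually distrustful parties share a pure-loss channel of transmissivity $0<\eta<1$ and unlimited two-way classical communication. A cheating party has unlimited energy, computing power and quantum memory, and collects a fraction $\kappa$ of the lost light, but cannot inject light where the loss occurs. We prove that bit commitment and oblivious transfer are possible if and only if $\kappa<1/2$. For $0<\kappa<1/2$ the commitment capacity, over all interactive protocols, is exactly
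\[
\min\left\{\log_2\frac{1-\kappa(1-\eta)}{\kappa(1-\eta)},\ 2\log_2\frac{1-\kappa}{\kappa}\right\}
\]
bits per mode. It exceeds $\log_2[(1-\kappa)/\kappa]$ at every loss, and laser light with heterodyne detection attains it in the high-loss limit. We also find the capacity at every mean photon number, and for unequal collection fractions whenever the sender's fraction is at most the receiver's.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptical} loss is usually counted against the users of a quantum cryptosystem, since every lost photon is credited to the adversary. Under this convention the secret key capacity of a pure-loss channel is $-\log_2(1-\eta)$~\cite{PLOB}. Pan \emph{et al.}~\cite{Pan} argued that in free space an adversary with a finite aperture collects only a fraction $\kappa$ of the lost light, and showed that higher key rates then become achievable. Restrictions of this kind have since been studied for satellite links~\cite{PD,VRZ}.

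Key distillation is possible with or without the restriction. Cryptography between parties who distrust each other is different. In bit commitment, Alice fixes a value that Bob cannot learn until she reveals it, and that she cannot change in the meantime. Quantum communication alone provides neither commitment~\cite{Mayers,LC} nor oblivious transfer~\cite{Lo}. Optical protocols therefore limit the cheater's quantum memory~\cite{Furrer}, or appeal to the difficulty of implementing the attack~\cite{NSL}.

Trusted noise is another way around the impossibility theorems~\cite{CK,DKSW}. Winter, Nascimento and Imai~\cite{WNI} found the commitment capacity of discrete classical channels by relating it to wiretap coding, and asked what happens for channels with quantum inputs. The capacity of the classical Gaussian channel is infinite~\cite{NBSI}. Hayashi and Warsi~\cite{HW} treated classical-quantum channels under non-interactive or invertible protocols, and Chou~\cite{Chou} studied quantum inputs with limited entanglement assistance. The closest classical analogue of restricted collection is the unfair noisy channel, in which a cheater can remove part of the noise~\cite{DKS,CDN}. We know of no earlier capacity result for a quantum channel whose environment leaks in part to the cheater.

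In this work, we give the eavesdropper's telescope of~\cite{Pan} to whichever party cheats. Alice is connected to Bob by a pure-loss channel of transmissivity $0<\eta<1$. A cheating Alice also receives a fraction $\kappa_A$ of the lost light, and a cheating Bob a fraction $\kappa_B$. Honest parties receive none of it. Collection is passive, meaning that the idle ports of all beam splitters carry vacuum. Cheaters are otherwise unrestricted.\footnote{Passivity is necessary for Alice. If she controlled the idle port of the channel, she could produce the loss in her own laboratory and steer the remaining light to Bob, which amounts to $\kappa_A=1$.} Put
\begin{equation}
\alpha=\kappa_A(1-\eta),\qquad \beta=\kappa_B(1-\eta),\qquad \zeta=1-\eta-\alpha-\beta .
\end{equation}
When $\zeta\ge0$, both cheaters are described by one isometry, which acts on coherent states as
\begin{equation}
|z\rangle\mapsto|\sqrt\eta\,z\rangle^{B}\,|\sqrt\alpha\,z\rangle^{E_A}\,|\sqrt\beta\,z\rangle^{E_B}\,|\sqrt\zeta\,z\rangle^{F}. \label{iso}
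\end{equation}
Bob receives $B$, a cheating Alice receives $E_A$, and a cheating Bob also receives $E_B$. Nobody receives $F$.

Our main results are as follows.
\begin{itemize}
\item Commitment and oblivious transfer are possible exactly when $\kappa_A+\kappa_B<1$ (Theorem~\ref{thr} and Corollary~\ref{ot}). Throughout this region, coherent states and heterodyne detection give commitment at a positive rate.
\item For $\kappa_A\le\kappa_B$, we determine the commitment capacity in closed form at every mean photon number (Theorem~\ref{cap}). This includes the single-$\kappa$ model of~\cite{Pan}. Unlike the key capacity, it does not vanish as $\eta\to0$.
\item In the same range, we determine the capacity when Bob sends nothing in the commit phase. It is strictly smaller exactly when $\eta+\beta>1/2$. For discrete classical channels interaction does not help~\cite{WNI}. Here it helps because Alice can make Bob prove that he has measured, and so destroyed, part of his signal.
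\end{itemize}

Section~\ref{LB} defines the task and converts wiretap codes into commitments. Section~\ref{UB} gives entropic upper bounds. Section~\ref{res} evaluates both and shows that they meet. Section~\ref{comp} compares commitment with key distillation and oblivious transfer, and Section~\ref{concl} concludes. The appendices prove that the protocol is binding and hiding.

\section{Achievable rates for commitment under restricted collection}\label{LB}

Logarithms are to base 2, $H$ is the von Neumann entropy, and $g(x)=(x+1)\log(x+1)-x\log x$. Distances between states are trace distances $\frac12\|\cdot\|_1$. A port name such as $B$ also denotes that port for all channel uses under consideration. We use the continuity bound of~\cite{Winter}: for two states at distance at most $\epsilon$, the values of $H(X|Q)$ differ by at most
\begin{equation}
2\epsilon\log\dim X+g(\epsilon). \label{afw}
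\end{equation}

\subsection{Security definition}

\begin{definition}\label{def}
In the \emph{commit phase}, Alice has an input $m\in\{0,1\}^k$. The parties start with no shared resources. They use the channel $n$ times, interleaved with finitely many rounds of local quantum operations and classical messages from countable alphabets. In the \emph{reveal phase} they exchange only classical messages, and Bob outputs a string or the rejection symbol $\perp$. The protocol has error $\epsilon$ if the following hold.
\begin{enumerate}
\item \emph{Correctness.} If both are honest, Bob outputs $m$ with probability at least $1-\epsilon$.
\item \emph{Hiding.} For every cheating Bob, his states after the commit phase for any two inputs are at distance at most $\epsilon$.
\item \emph{Binding.} There is a simulated receiver, given all the light that Alice does not collect, which fixes a value $\hat m$ at the end of the commit phase and later outputs either $\hat m$ or $\perp$. For every cheating Alice, replacing Bob by this receiver changes the joint state of the output and all her systems by at most $\epsilon$.
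\end{enumerate}
\end{definition}

An honest execution with uniform $m$ may send at most $nN$ photons on average, where $N>0$. Cheaters have no energy limit. The value $N=\infty$ allows any finite mean energy. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a protocol with error $\epsilon$ and $k\ge n(R-\epsilon)$. The capacity $C$ is the supremum of the achievable rates. We write $C_\rightarrow$ for the capacity when Bob is silent in the commit phase.

\subsection{From wiretap codes to commitments}

Assume $\zeta>0$ and $N<\infty$. A cheating Alice cannot touch $BFE_B$, and a cheating Bob holds $BE_B$. The committed value should be readable from the first system and hidden from the second, as in the wiretap approach of~\cite{WNI}.

\begin{definition}\label{code}
An $(\ell,K,\delta)$ \emph{block code}, with $K\ge1/\delta$, consists of a uniform $X\in\{0,1\}^K$, a finite random variable $U$ correlated with $X$, $\ell$-mode states $\rho_u$ with at most $\ell N$ photons on average, and a finite POVM $\{\Lambda_w\}_{w\in\mathcal W}$ on $B$. Alice sends $\rho_U$. Bob applies the Kraus operators $\sqrt{\Lambda_w}$ and obtains $W$. We require:
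\begin{enumerate}
\item[(a)] A subsequent measurement on $BFE_B$, chosen according to $W$, finds $X$ with error probability less than $\delta$.
\item[(b)] $H(X|BE_BW)>(1-\delta)K$.
\item[(c)] Each $\Lambda_w$ has a bounded inverse. The channel outputs $\sigma_u$ on $BE_B$ are supported on a finite-dimensional space $S$. If $|\mathcal W|>1$, the $\sigma_u$ with $p(u)>0$ span all operators on $S$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{compile}
If for every $\delta>0$ there is an $(\ell,K,\delta)$ block code with $K\ge\ell R$, then $R$ is achievable. Alice transmits only the states $\rho_u$. If $|\mathcal W|=1$, Bob is silent and uses only heterodyne detection.
\end{proposition}

There are two obstacles. Nobody can perform the measurement in (a), and a cheating Bob need not perform the measurement that (b) relies on. The next two lemmas provide a statistical test for each.

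Let $Z$ denote the $\ell$ modes that remain after $E_A$ is split off, and let $V:Z\to BFE_B$ be the rest of the isometry (\ref{iso}). Define
\begin{equation}
\tilde\Lambda_w=V^\dagger\Lambda_wV,\qquad J_w=\sqrt{\Lambda_w}\,V\tilde\Lambda_w^{-1/2}. \label{polar}
\end{equation}
Each $J_w$ is an isometry. Hence $V$ followed by Bob's instrument is the same as the instrument $\{\tilde\Lambda_w^{1/2}\}$ on $Z$ followed by $J_w$. Let $\mathsf H(dy)$ be the heterodyne POVM on $B$, and let $Y$ be its outcome when it is measured after Bob's instrument.

\begin{lemma}\label{score}
There are operators $D_{x|w}\ge0$ on $Z$ with $\sum_xD_{x|w}\le1$, and a bounded real function $\phi$, such that
\begin{equation}
\Big\|\int\phi(x,w,y)\,J_w^\dagger\mathsf H(dy)J_w-D_{x|w}\Big\|\le\delta\quad\text{for all }x,w, \label{approx}
\end{equation}
and $\mathbb E\,\phi(X,W,Y)>1-2\delta$ when the code is used honestly.
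\end{lemma}

\begin{IEEEproof}
Pull the decoder of (a) back to $Z$ through $J_w$, and compress it to a large photon-number cutoff. This gives finite-rank operators $D_{x|w}$ that still succeed with probability greater than $1-\delta$. The bound on $\mathbb E\,\phi$ will therefore follow from (\ref{approx}).

The map from $Z$ to $B$ is a pure-loss channel $\mathcal L$ of positive transmissivity. Its adjoint is a multiple of an amplifier channel, so it preserves the trace class. Thus the integral in (\ref{approx}) is a compact operator whenever $\phi(x,w,\cdot)$ is continuous with compact support. We claim that these integrals are norm dense in the self-adjoint compact operators. Otherwise, by the Hahn--Banach theorem, a nonzero self-adjoint trace-class operator $\xi$ is orthogonal to all of them. Then
\[
\sqrt{\Lambda_w}\;\mathcal L\big(\tilde\Lambda_w^{-1/2}\xi\tilde\Lambda_w^{-1/2}\big)\sqrt{\Lambda_w}
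\]
has zero Husimi function, and so is zero. But $\Lambda_w$ and $\tilde\Lambda_w$ are invertible. Also $\mathcal L$ is injective, since it rescales the argument of the characteristic function and multiplies it by a Gaussian. Hence $\xi=0$, a contradiction.
\end{IEEEproof}

Now let $\Lambda'=(\Lambda'_w)$ be any family of positive operators on $S$ for which $q'(u,w)=p(u)\Tr(\Lambda'_w\sigma_u)$ is a probability distribution. Define
\begin{equation}
\omega[\Lambda']=\sum_{x,u,w}p(x,u)\,|x\rangle\langle x|\otimes|w\rangle\langle w|\otimes\sqrt{\Lambda'_w}\,\sigma_u\sqrt{\Lambda'_w}.
\end{equation}
Let $q$ be the honest distribution of $(U,W)$.

\begin{lemma}\label{rigid}
If $|\mathcal W|>1$, there is $\nu>0$ such that $\|q'-q\|_1\le3\nu$ implies $H(X|SW)_{\omega[\Lambda']}\ge(1-\delta)K$.
\end{lemma}

\begin{IEEEproof}
Let $\bar\Lambda_w$ be the compression of $\Lambda_w$ to $S$. On $S$, the operators $\sqrt{\Lambda_w}$ and $\bar\Lambda_w^{1/2}$ differ by an isometry. So (b) gives $H(X|SW)>(1-\delta)K$ for $\omega[\bar\Lambda]$. By (c), the linear map $\Lambda'\mapsto q'$ is injective on a finite-dimensional space. Hence $q'\to q$ forces $\Lambda'\to\bar\Lambda$, and the claim follows by continuity.
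\end{IEEEproof}

\subsection{The protocol}

Fix $0<\epsilon<1/4$, and take a block code with $\delta=\epsilon^4$. Put $\gamma=4\epsilon^2$. The code is used $r$ times, and
\begin{equation}
k=\lfloor(1-12\epsilon^2)rK\rfloor. \label{k}
\end{equation}
Assign a label $c(x^r)$ to each sequence of $r$ blocks, so that distinct sequences with the same label differ in at least $2\gamma r$ blocks. At most $2^r2^{2\gamma rK}$ sequences differ from a given one in fewer than $2\gamma r$ blocks. A greedy assignment therefore needs at most $2^{(\delta+2\gamma)rK}$ labels.

\emph{Commit phase.}
\begin{enumerate}
\item Alice draws independent pairs $(X_i,U_i)$ and sends $\rho_{U_1}\otimes\cdots\otimes\rho_{U_r}$.
\item Bob applies his instrument to each block and announces $W^r$. He then heterodynes all his modes and keeps the outcomes $Y^r$.
\item Alice computes the empirical distribution $\hat q$ of the pairs $(U_i,W_i)$. She continues with probability $\chi(\|\hat q-q\|_1)$, where $\chi$ is 1 on $[0,\nu]$, is 0 on $[2\nu,\infty)$, and is linear in between. Otherwise she aborts, and Bob's output is $\perp$.
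\item Alice picks a random two-universal hash function $h$ with $k$ output bits. She sends $c(X^r)$, $h$ and $m\oplus h(X^r)$.
\end{enumerate}
If $|\mathcal W|=1$, the announcement in step 2 and all of step 3 are omitted.

\emph{Reveal phase.} Alice sends $x^r$. Bob checks its label, and checks that
\begin{equation}
\frac1r\sum_{i=1}^r\phi(x_i,W_i,Y_i)\ge1-3\delta. \label{test}
\end{equation}
If both checks pass, he removes the mask $h(x^r)$ and outputs the result. Otherwise he outputs $\perp$.

\begin{IEEEproof}[Proof of Proposition~\ref{compile}]
By the law of large numbers and Lemma~\ref{score}, honest parties pass both tests with probability tending to 1 as $r\to\infty$. Appendix~\ref{appB} shows that the binding error is at most $2\epsilon^2+o(1)$. Appendix~\ref{appH} shows that the hiding error is at most $3\epsilon$ for large $r$. By (\ref{k}), the limiting rate is at least $(1-12\epsilon^2)R$. Values of $n$ that are not multiples of $\ell$ are handled by padding with vacuum. Since $\epsilon$ was arbitrary, $R$ is achievable.
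\end{IEEEproof}

\section{Upper Bound for Commitment under Restricted Collection}\label{UB}

Let $\zeta\ge0$, and consider any protocol with error $\epsilon$ and a uniform input $M$. Let both parties follow it while keeping purifications of all their operations, in registers $A'$ and $B'$. Let $T$ be the transcript of the commit phase. Given $M$ and $T$, the state of $A'B'E_AE_BF$ is pure.

The lost modes have finite mean energy, and hence finite entropy. The average entropy $H(B'|T)$ is also finite. Indeed, if Alice holds $M$ in superposition, it is an average entropy of entanglement. This does not increase under local operations and classical communication, and it increases by at most $H(B_i)$ in channel use $i$. So all the entropy differences below are well defined.

The following lemma is the attack of Mayers, Lo and Chau~\cite{Mayers,LC}, applied to one bit of $M$.

\begin{lemma}\label{fid}
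Let $\rho_0,\rho_1$ be the states of $TB'FE_B$ given $M_j=0$ and $M_j=1$. Then $f_j:=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1\le3\sqrt\epsilon$.
\end{lemma}

\begin{IEEEproof}
Alice runs the purified commit phase on a uniform superposition of the inputs with $m_j=0$, and collects $E_A$. If she then measures her input and continues honestly, Bob outputs a string with $j$th bit 0 with probability $p_0\ge1-\epsilon$.

For each transcript she holds a purification of $B'FE_B$. By Uhlmann's theorem she can instead apply a local isometry, depending on the transcript, after which the global state has root fidelity $f_j$ with the corresponding state for $m_j=1$. She then continues honestly. Let $p_1$ be the probability that Bob now outputs a string with $j$th bit 1. Correctness and the monotonicity of fidelity give $f_j\le\sqrt{p_1}+\sqrt\epsilon$.

The two strategies share their commit phase, so they give the same distribution of $\hat m$. Binding therefore implies $p_0+p_1\le1+2\epsilon$. Thus $p_1\le3\epsilon$ and $f_j\le(\sqrt3+1)\sqrt\epsilon$.
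\end{IEEEproof}

The inequality $p_0+p_1\le1+2\epsilon$ for single bits is the only consequence of binding that the upper bounds use.

\subsection{No light out of reach}\label{nogo}

Suppose $\kappa_A+\kappa_B\ge1$. A cheating Bob may discard light, so we can take $\kappa_B=1-\kappa_A$. Then $F$ is in the vacuum state, and hiding gives $f_j\ge1-\epsilon$. By Lemma~\ref{fid}, $1-\epsilon\le3\sqrt\epsilon$. Hence $\epsilon>0.09$ whenever $k\ge1$.

\subsection{Restricted collection}

\begin{proposition}\label{conv}
Let $\zeta>0$ and $\Delta=I(M;F|B'E_BT)$. Then
\begin{align}
(1-2\epsilon-3\sqrt\epsilon)k-g(\epsilon)&\le\Delta, \label{c0}\\
\Delta&\le H(F|E_B)+H(F|E_A). \label{c2}
\end{align}
If Bob is silent in the commit phase, then
\begin{equation}
\Delta\le H(F|BE_B)+H(F|E_A). \label{c3}
\end{equation}
If $\alpha\le\beta$, split $E_B$ into ports $\tilde E$ and $E'$ that carry fractions $\alpha$ and $\beta-\alpha$ of the input. Then
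\begin{equation}
\Delta\le H(B'|FE_BT)+H(FE'|\tilde E). \label{c1}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Hiding and (\ref{afw}) give $H(M|B'E_BT)\ge(1-2\epsilon)k-g(\epsilon)$. The root fidelity of two states is the infimum over measurements of the root fidelity of the outcome distributions~\cite{FG}, and the binary entropy is at most $2\sqrt{p(1-p)}$. Hence $H(M_j|B'FE_BT)\le f_j$. Summing over $j$ gives $H(M|B'FE_BT)\le3\sqrt\epsilon\,k$, and (\ref{c0}) follows.

Next we use weak monotonicity: $H(G|G_1)+H(G|G_2)\ge0$ for disjoint systems $G,G_1,G_2$. Applied for each value of $(T,M)$, it gives
\[
\Delta=H(F|B'E_BT)-H(F|B'E_BTM)\le H(F|B'E_BT)+H(F|E_ATM).
\]
Dropping conditioning systems gives (\ref{c2}). If Bob is silent, then given $T$ his register $B'$ is an isometric image of $B$, which gives (\ref{c3}).

Finally, by data processing,
\begin{align*}
\Delta&\le I(M;B'FE_B|T)-I(M;\tilde E|T)\\
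&=H(B'FE'|\tilde ET)-H(B'FE'|\tilde ETM).
\end{align*}
The ports $\tilde E$ and $E_A$ carry equal fractions, and honest parties touch neither. So exchanging them leaves the state unchanged, and
\[
2H(B'FE'|\tilde ETM)=H(B'FE'|\tilde ETM)+H(B'FE'|E_ATM)\ge0 .
\]
Therefore $\Delta\le H(B'FE'|\tilde ET)=H(B'|FE_BT)+H(FE'|\tilde ET)$, which implies (\ref{c1}).
\end{IEEEproof}

\section{Achievable Rate and Upper Bound Evaluation with Numerical Results}\label{res}

Let $\zeta>0$ and write $s(t)=g(tN)$. For a thermal input, a group of ports with total fraction $t$ has entropy $s(t)$. Define
\begin{align}
R_0&=s(1-\alpha)-s(\eta+\beta),\\
R_1&=s(1-\alpha)-s(\alpha),\\
R_2&=[s(\alpha+\zeta)-s(\alpha)]+[s(\beta+\zeta)-s(\beta)],\\
R_2^\rightarrow&=[s(\alpha+\zeta)-s(\alpha)]+R_0 .
\end{align}
Since $xg'(x)$ is increasing, each difference $s(u+v)-s(u)$ with $v>0$ increases with $N$. For $N=\infty$ we read it as its limit $\log[(u+v)/u]$. By this monotonicity it suffices to treat finite $N$.

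\subsection{Achievable rates}\label{codes}

We use three known results, all for finite-dimensional systems.

\emph{Decoupling}~\cite{HOW}. Let $\rho^{BG}$ be a state and $0<b<H(B|G)$. There are projective measurements $\{P_w\}$ on $B^{\otimes\ell}$, with ranks at most $2^{\ell b}$, with the following property. The post-measurement state of $\ell$ copies is on average at distance $o(1)$ from the product of $(\rho^G)^{\otimes\ell}$ and a maximally mixed state of rank $\lfloor2^{\ell b}\rfloor$.

\emph{Entanglement of assistance}~\cite{SVW}. For $j$ copies of a pure state on $A_0G_1G_2$, there is a rank-one measurement on $A_0^{\otimes j}$ with finitely many outcomes $U$ such that $H(G_1^{\otimes j}|U)\ge j\min\{H(G_1),H(G_2)\}-o(j)$.

\emph{Wiretap coding}~\cite{Devetak,CWY}. Suppose a finite classical input $U$ produces a state on a receiver's system $G_1$ and a state on an eavesdropper's system $G_2$. At every rate below $I(U;G_1)-I(U;G_2)$ there are codes with randomized encoding and typical codewords whose decoding error and leaked information tend to zero. Only the two marginal channels enter this statement.

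\begin{proposition}\label{exist}
Block codes with $K\ge\ell R$ exist for every $\delta>0$ in each of these cases:
\begin{enumerate}
\item[(i)] $0<R<R_0$, with coherent states and $|\mathcal W|=1$;
\item[(ii)] $0<R<\min\{R_1,R_2^\rightarrow\}$, with $|\mathcal W|=1$;
\item[(iii)] $0<R<\min\{R_1,R_2\}$, provided $\alpha\le\beta$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We first find a finite input ensemble with fewer than $N$ photons per mode on average, and a projective measurement for Bob, such that
\begin{equation}
\Gamma:=I(U;BFE_BW)-I(U;BE_BW)
\end{equation}
exceeds $R$ per mode. We use the continuity of entropy on sets of bounded mean energy.

For (i), Bob does nothing, and we approximate the thermal state by a finite mixture of coherent states. The outputs are pure given $U$, so $\Gamma=H(BFE_B)-H(BE_B)$. This approaches $R_0$.

For (ii) and (iii), truncate the thermal state at $d$ photons. This lowers its energy, and the entropies $s_d(t)$ of its outputs tend to $s(t)$. Purify $\ell$ copies by a system $A_0$ and send them through the channel. Apply a projective measurement $\{P_w\}$ to $B$ coherently, recording the outcome in two registers $W$ and $W'$. The result is a pure state on $A_0$, $G_1=BE_BW$ and $G_2=FE_AW'$.

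Take $j$ copies, and measure $A_0^{\otimes j}$ as in the assistance theorem. This is equivalent to preparing an ensemble of pure inputs. Given $U$, the remaining systems are in a pure state, so the entropy of $BFE_BW$ equals that of $E_AW'$. In terms of entropies of one copy, we get
\[
\Gamma/j\ge H(BFE_BW)-H(E_AW')-H(BE_BW)+\min\{H(BE_BW),H(FE_AW')\}-o(1).
\]
Each system here contains exactly one record of the outcome, so $H(W)$ cancels:
\begin{equation}
\Gamma/j\ge H(BFE_B|W)-H(E_A|W)+\min\{0,\;H(FE_A|W)-H(BE_B|W)\}-o(1). \label{gam}
\end{equation}
With $\ell=1$ and no measurement, the right side approaches $\min\{R_1,R_2^\rightarrow\}$, as needed for (ii).

For (iii), take $0<b<s_d(1-\alpha)-s_d(\beta+\zeta)$, which is possible for large $d$. Let $\{P_w\}$ decouple $B$ from $G=FE_B$, with one more projector for the states above the cutoff. Decoupling and (\ref{afw}) give
\[
H(BFE_B|W)\ge\ell[b+s_d(\beta+\zeta)]-o(\ell),\qquad I(W;FE_B)=o(\ell).
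\]
Since $\alpha\le\beta$, we have $I(W;FE_A)=I(W;F\tilde E)\le I(W;FE_B)$. Hence
\[
H(FE_A|W)\ge\ell s_d(\alpha+\zeta)-o(\ell).
\]
Also $H(E_A|W)\le\ell s_d(\alpha)$, and the rank bound gives $H(BE_B|W)\le\ell[b+s_d(\beta)]$. Inserting these bounds in (\ref{gam}), the value of $\Gamma$ per mode is asymptotically at least
\[
\min\big\{b+s_d(\beta+\zeta)-s_d(\alpha),\ s_d(\beta+\zeta)-s_d(\beta)+s_d(\alpha+\zeta)-s_d(\alpha)\big\}.
\]
This approaches $\min\{R_1,R_2\}$ as $b$ and $d$ increase.

In each case, apply wiretap coding with receiver $BFE_BW$ and eavesdropper $BE_BW$. From now on $X$ is the message, $U$ is the codeword, and $\{P_w\}$ is the product measurement on the whole codeword. For a long code, $K\ge1/\delta$, conditions (a) and (b) hold, and the energy constraint holds strictly. The outputs have finite-dimensional support. This completes (i) and (ii).

For (iii) we must still arrange (c). Set $\Lambda_w=(1-\lambda)P_w+\lambda/|\mathcal W|$. With probability $\lambda$, let Alice replace her codeword by a random member of a finite family of states spanning the operators with at most $d$ photons per mode, and record this choice in $U$. Loss maps this operator space injectively into itself, and hence onto itself. So the outputs span the operators on the isometric image $S$ of the cutoff space in $BE_B$. The strict inequalities in (a), (b) and the energy constraint persist for small $\lambda>0$.
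\end{IEEEproof}

\subsection{Upper bounds}\label{eval}

Let $G_1,G_2$ be disjoint groups of ports with fractions $u,v$. For any input to the $n$ uses that obeys the energy constraint,
\begin{equation}
H(G_2|G_1)\le n[s(u+v)-s(u)]. \label{gauss}
\end{equation}
This is a standard extremality property. Strong subadditivity and concavity reduce it to one use with the average input $\rho$. If $\tau$ is the thermal input of the same energy, then
\[
H(G_2|G_1)_\tau-H(G_2|G_1)_\rho=D(\rho^{G_1G_2}\|\tau^{G_1G_2})-D(\rho^{G_1}\|\tau^{G_1})\ge0,
\]
where $D$ is the relative entropy. By (\ref{gauss}), the bounds (\ref{c2}) and (\ref{c3}) become $\Delta\le nR_2$ and $\Delta\le nR_2^\rightarrow$.

It remains to bound $H(B'|FE_BT)$ in (\ref{c1}). Let Alice hold $M$ in superposition and keep $E_A$. She can arrange this by splitting off $E_A$ herself, and sending the remaining light through a pure-loss channel of transmissivity $\eta'=\eta/(1-\alpha)$ with photon budget $N'=(1-\alpha)N$. This is the reduction of~\cite{TSW,Pan}, with the roles of the collected and uncollected light exchanged. By purity,
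\[
H(B'|FE_BT)=-H(B'|MA'E_AT),
\]
which is the average coherent information of the state shared by Bob and Alice.

By the hashing inequality~\cite{DW}, independent repetitions of the commit phase yield at least this many ebits per repetition. All entropies are finite, so hashing applies after local truncation. On the other hand, the two-way entanglement distribution capacity of the pure-loss channel under a mean photon constraint is $g(N')-g((1-\eta')N')$~\cite{Pir26,FMLG}. (For $N=\infty$ the bound $-\log(1-\eta')$ of~\cite{PLOB} suffices.) Thus
\[
H(B'|FE_BT)\le n[s(1-\alpha)-s(\beta+\zeta)].
\]
By (\ref{gauss}), $H(FE'|\tilde E)\le n[s(\beta+\zeta)-s(\alpha)]$. Adding the two bounds gives $\Delta\le nR_1$ when $\alpha\le\beta$.

\subsection{Threshold and capacity}

\begin{theorem}\label{thr}
Consider a pure-loss channel with $0<\eta<1$, passive collection, and $0<N\le\infty$. If $\kappa_A+\kappa_B\ge1$, every protocol for committing even one bit has error greater than $0.09$. If $\kappa_A+\kappa_B<1$, the rate $R_0>0$ is achievable with coherent states, heterodyne detection and no messages from Bob.
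\end{theorem}

\begin{IEEEproof}
The first claim was shown in Section~\ref{nogo}. The second follows from Propositions~\ref{compile} and~\ref{exist}(i). The rate is positive because $1-\alpha=\eta+\beta+\zeta$.
\end{IEEEproof}

\begin{theorem}\label{cap}
In the same setting, let $\kappa_A\le\kappa_B$ and $\kappa_A+\kappa_B<1$. Then
\begin{equation}
C=\min\{R_1,R_2\},\qquad C_\rightarrow=\min\{R_1,R_2^\rightarrow\}.
\end{equation}
In particular, for $\kappa_A=\kappa_B=\kappa\in(0,1/2)$ and $N=\infty$,
\begin{equation}
C=\min\left\{\log\frac{1-\kappa(1-\eta)}{\kappa(1-\eta)},\ 2\log\frac{1-\kappa}{\kappa}\right\}. \label{main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Propositions~\ref{compile} and~\ref{exist} give achievability. For the converse, combine (\ref{c0}) with Section~\ref{eval}, divide by $n$, and let $n\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

Assume that these rates are finite, that is, $N<\infty$ or $\kappa_A>0$. Strict concavity gives $R_2^\rightarrow<R_2$, while $R_2^\rightarrow-R_1=s(1-\eta-\beta)-s(\eta+\beta)$. Hence $C_\rightarrow<C$ exactly when $\eta+\beta>1/2$, that is, when a cheating Bob receives more than half of the transmitted light. Table~\ref{tab} shows some values.

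\begin{table}[h]
\centering
\caption{Bits per mode for $\kappa_A=\kappa_B=0.1$ and $N=\infty$.\label{tab}}
\begin{tabular}{|c|c|c|c|c|}\hline
$\eta$ & Capacity $C$ & Silent Bob, $C_\rightarrow$ & Laser rate $R_0$ & Key upper bound of~\cite{Pan}\\ \hline
0.9 & 6.34 & 3.29 & 0.12 & 6.51\\
0.5 & 4.25 & 3.96 & 0.79 & 3.46\\
0.1 & 3.34 & 3.34 & 2.26 & 1.08\\
0.001 & 3.17 & 3.17 & 3.16 & 0.014\\ \hline
\end{tabular}
\end{table}

\section{Comparison with Key Distillation and Oblivious Transfer}\label{comp}

Take $\kappa_A=\kappa_B=\kappa\in(0,1/2)$ and $N=\infty$. The key rate against an eavesdropper with the same $\kappa$ is at most $\log[(\eta+\alpha)/\alpha]$~\cite{Pan}, which vanishes linearly in $\eta$. In contrast, (\ref{main}) always exceeds $\log[(1-\kappa)/\kappa]$. The reason is that the committed string is stored in the lost light, and Bob needs only enough signal to check a claim about it. The block lengths in our proof do depend on $\eta$.

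The same key bound equals $R_1-R_0$. Therefore
\begin{equation}
0\le C-R_0\le\log\left(1+\frac{\eta}{\kappa(1-\eta)}\right),
\end{equation}
so the transmitter and receiver of coherent-state key distribution are asymptotically optimal for commitment as $\eta\to0$.

We now turn to randomized oblivious transfer. Bob obtains two random bits $v_0,v_1$, and Alice, with input $c$, obtains $v_c$. The final state of a cheating Bob must be nearly independent of $c$. For a cheating Alice, the final state must be close to one that admits a classical bit $c'$ such that $v_{1-c'}$ is uniform and independent of $c'$, $v_{c'}$ and her systems.

\begin{corollary}\label{ot}
In the setting of Theorem~\ref{thr}, oblivious transfer with arbitrarily small error is possible if and only if $\kappa_A+\kappa_B<1$.
\end{corollary}

\begin{IEEEproof}
If $\kappa_A+\kappa_B\ge1$, take $F$ to be vacuum and apply Lo's attack~\cite{Lo}. The state of $TB'E_B$ is nearly independent of $c$. As in Lemma~\ref{fid}, Alice can therefore convert her purified execution with $c=0$ into approximately the one with $c=1$. She can guess either bit almost surely, and by gentle measurement she can guess both.

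If $\kappa_A+\kappa_B<1$, use the protocol of~\cite{BBCS}. Bob sends $t$ BB84 qubits. Alice measures them in random bases and commits to each basis and outcome. Bob checks a random subset and announces his bases. Alice sorts the remaining positions by whether the bases agree, and orders the two sets according to $c$. Bob hashes his data on each set. With ideal commitments, the errors tend to zero as $t\to\infty$~\cite{BF}.

The qubits can be teleported, since the channel distributes entanglement at a positive rate. The honest operations in this step do not depend on any secret, so they can be regarded as part of the cheater's strategy. Run the $t$ commitments one after another, each with error $\epsilon'$.

Against Alice, replace the $t$ receivers by simulated ones, one at a time. This costs at most $t\epsilon'$ and leaves an attack on the protocol with ideal commitments. Against Bob, consider the part of the final state in which he checks a given subset. It changes by at most $t\epsilon'$ if the other commitments are made to a fixed value. After this change Alice's two sets form a uniformly random partition, whatever $c$ is. Summing over subsets, Bob's states for $c=0$ and $c=1$ are at distance at most $2^{t+1}t\epsilon'$. Choose $t$ large and then $\epsilon'$ small.
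\end{IEEEproof}

\section{Conclusions and Summary}\label{concl}

For a pure-loss channel with passive collection, we showed that commitment and oblivious transfer are possible exactly when the two collection fractions sum to less than one. When the sender's fraction is at most the receiver's, we found the commitment capacity at every energy, with and without messages from the receiver. No limit on the cheater's quantum memory is needed.

Our codes are not explicit, and we have not treated excess noise. The capacity for $\kappa_A>\kappa_B$ and the optimal rate of oblivious transfer are not determined here, nor is the secret key capacity of~\cite{Pan}.

\begin{thebibliography}{99}
\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.} 8, 15043 (2017).
\bibitem{Pan} Z. Pan, K. P. Seshadreesan, W. Clark, M. R. Adcock, I. B. Djordjevic, J. H. Shapiro, and S. Guha, ``Secret key distillation across a quantum wiretap channel under restricted eavesdropping,'' arXiv:1903.03136.
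\bibitem{PD} Z. Pan and I. B. Djordjevic, ``Secret key distillation over realistic satellite-to-satellite free-space channel: exclusion zone analysis,'' arXiv:2009.05929.
\bibitem{VRZ} A. V\'azquez-Castro, D. Rusca, and H. Zbinden, ``Quantum keyless privacy vs. quantum key distribution for space links,'' arXiv:2012.03407.
\bibitem{Mayers} D. Mayers, ``Unconditionally secure quantum bit commitment is impossible,'' \emph{Phys. Rev. Lett.} 78, 3414 (1997).
\bibitem{LC} H.-K. Lo and H. F. Chau, ``Is quantum bit commitment really possible?'' \emph{Phys. Rev. Lett.} 78, 3410 (1997).
\bibitem{Lo} H.-K. Lo, ``Insecurity of quantum secure computations,'' \emph{Phys. Rev. A} 56, 1154 (1997).
\bibitem{Furrer} F. Furrer, T. Gehring, C. Schaffner, C. Pacher, R. Schnabel, and S. Wehner, ``Continuous-variable protocol for oblivious transfer in the noisy-storage model,'' arXiv:1708.00048.
\bibitem{NSL} J. N\"otzel, A. Singhal, and P. van Loock, ``Phase-based bit commitment protocol,'' arXiv:2602.16489.
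\bibitem{CK} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS} (1988).
\bibitem{DKSW} G. M. D'Ariano, D. Kretschmann, D. Schlingemann, and R. F. Werner, ``Reexamination of quantum bit commitment: the possible and the impossible,'' \emph{Phys. Rev. A} 76, 032328 (2007).
\bibitem{WNI} A. Winter, A. C. A. Nascimento, and H. Imai, ``Commitment capacity of discrete memoryless channels,'' arXiv:cs/0304014.
\bibitem{NBSI} A. C. A. Nascimento, J. Barros, S. Skludarek, and H. Imai, ``The commitment capacity of the Gaussian channel is infinite,'' \emph{IEEE Trans. Inf. Theory} 54, 2785 (2008).
\bibitem{HW} M. Hayashi and N. A. Warsi, ``Commitment capacity of classical-quantum channels,'' arXiv:2201.06333.
\bibitem{Chou} R. A. Chou, ``Classical commitment over quantum channels with limited entanglement assistance,'' arXiv:2608.28500.
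\bibitem{DKS} I. Damg{\aa}rd, J. Kilian, and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' in \emph{Proc. EUROCRYPT} (1999).
\bibitem{CDN} C. Cr\'epeau, R. Dowsley, and A. C. A. Nascimento, ``On the commitment capacity of unfair noisy channels,'' arXiv:1905.10921.
\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.} 347, 291 (2016).
\bibitem{FG} C. A. Fuchs and J. van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory} 45, 1216 (1999).
\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.} 269, 107 (2007).
\bibitem{SVW} J. A. Smolin, F. Verstraete, and A. Winter, ``Entanglement of assistance and multipartite state distillation,'' \emph{Phys. Rev. A} 72, 052317 (2005).
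\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51, 44 (2005).
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, ``Quantum privacy and quantum wiretap channels,'' \emph{Probl. Inf. Transm.} 40, 318 (2004).
\bibitem{TSW} M. Takeoka, K. P. Seshadreesan, and M. M. Wilde, ``Unconstrained capacities of quantum key distribution and entanglement distillation for pure-loss bosonic broadcast channels,'' \emph{Phys. Rev. Lett.} 119, 150501 (2017).
\bibitem{DW} I. Devetak and A. Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A} 461, 207 (2005).
\bibitem{Pir26} S. Pirandola, ``Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels,'' arXiv:2610.06832.
\bibitem{FMLG} A. Falco, F. A. Mele, L. Lami, and V. Giovannetti, ``Energy-constrained two-way capacities of the pure-loss channel,'' arXiv:2610.12365, Theorem 5.8.
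\bibitem{BBCS} C. H. Bennett, G. Brassard, C. Cr\'epeau, and M.-H. Skubiszewska, ``Practical quantum oblivious transfer,'' in \emph{Proc. CRYPTO} (1991).
\bibitem{BF} N. J. Bouman and S. Fehr, ``Sampling in a quantum population, and applications,'' in \emph{Proc. CRYPTO} (2010).
\bibitem{JN} R. Jain and A. Nayak, ``Short proofs of the quantum substate theorem,'' \emph{IEEE Trans. Inf. Theory} 58, 3664 (2012).
\bibitem{Renner} R. Renner, ``Security of quantum key distribution,'' Ph.D. thesis, ETH Z\"urich, arXiv:quant-ph/0512258.
\end{thebibliography}

\appendices

\section{Binding against an Arbitrary Sender}\label{appB}

Alice's inputs may be entangled across blocks and with her own memory. We therefore need an operator inequality that compares Bob's test with the decoder. It plays the role of quantum sampling~\cite{BF}, and holds in any dimension.

\begin{lemma}\label{sample}
Consider two product measurements on $r$ systems, with real outcomes $\phi_i$ and $\phi_i'$ bounded in modulus by $L$. Let $O_i$ and $O_i'$ be the operators giving their mean values, and suppose $\|O_i-O_i'\|\le\delta$. Let $\mathsf T$ be the POVM element of the event $\frac1r\sum_i\phi_i\ge a+\theta$, where $\theta>0$. Let $\mathsf T'$ be that of the event $\frac1r\sum_i\phi_i'\le a$. Then
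\[
\big\|\sqrt{\mathsf T}\sqrt{\mathsf T'}\big\|\le\frac{\delta+2L/\sqrt r}{\theta}.
\]
\end{lemma}

\begin{IEEEproof}
Take a Naimark isometry $\mathsf V=\bigotimes_i\mathsf V_i$ for the first measurement. The outcomes become self-adjoint operators $\phi_i$ with $\mathsf V_i^\dagger\phi_i\mathsf V_i=O_i$. Put $\Phi=\frac1r\sum_i\phi_i$ and $O=\frac1r\sum_iO_i$. The cross terms cancel in
\[
(\Phi\mathsf V-\mathsf VO)^\dagger(\Phi\mathsf V-\mathsf VO)=\mathsf V^\dagger\Phi^2\mathsf V-O^2=\frac1{r^2}\sum_i\big(\mathsf V_i^\dagger\phi_i^2\mathsf V_i-O_i^2\big),
\]
so $\|\Phi\mathsf V-\mathsf VO\|\le L/\sqrt r$. The same holds for the primed measurement. Hence $\Xi=\mathsf V\mathsf V'^\dagger$ satisfies
\[
\|\Phi\Xi-\Xi\Phi'\|\le\delta+2L/\sqrt r .
\]
Let $P$ and $P'$ be the spectral projectors for $\Phi\ge a+\theta$ and $\Phi'\le a$. Then
\[
P\Xi P'=\int_0^\infty e^{-t\Phi}P(\Phi\Xi-\Xi\Phi')P'e^{t\Phi'}\,dt,
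\]
and the integrand has norm at most $e^{-t\theta}\|\Phi\Xi-\Xi\Phi'\|$. Finally, the polar decompositions of $P\mathsf V$ and $P'\mathsf V'$ give $\|P\Xi P'\|=\|\sqrt{\mathsf T}\sqrt{\mathsf T'}\|$.
\end{IEEEproof}

Bob does not use his heterodyne outcomes until the reveal phase, so we may postpone that measurement. By (\ref{polar}), Bob and the loss together are then equivalent to a receiver that holds the $r$ blocks of $Z$. This receiver applies $\{\tilde\Lambda_w^{1/2}\}$ to each block and announces $w^r$. In the reveal phase it measures $J_{w_i}^\dagger\mathsf H(dy)J_{w_i}$ on block $i$.

Fix $w^r$ and a claimed sequence $\mathbf x=x^r$. Let $\mathsf T_{\mathbf x}$ be the POVM element for passing (\ref{test}). Consider also measuring each block with $\{D_{x|w_i}\}_x$, completed by a failure outcome. Let $\mathsf D_{\mathbf x}$ be the POVM element of the event that the result differs from $\mathbf x$ in fewer than $\gamma r$ blocks.

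Apply Lemma~\ref{sample}, taking $\phi_i'$ to be the indicator that block $i$ gives $x_i$. Its mean operator is $D_{x_i|w_i}$, so (\ref{approx}) is the required hypothesis. With $a=1-\gamma$, $\theta=\gamma-3\delta\ge\epsilon^2$ and $L=\max\{1,\sup|\phi|\}$, we obtain
\[
\big\|\sqrt{\mathsf T_{\mathbf x}}\sqrt{1-\mathsf D_{\mathbf x}}\big\|\le\epsilon_r:=\epsilon^2+\frac{2L}{\epsilon^2\sqrt r}.
\]
Since $(1-\sqrt{\mathsf D})^2\le1-\mathsf D$ for $0\le\mathsf D\le1$, it follows that $\|\sqrt{\mathsf T_{\mathbf x}}(1-\sqrt{\mathsf D_{\mathbf x}})\|\le\epsilon_r$. Hence
\begin{equation}
\big\|\mathsf T_{\mathbf x}-\sqrt{\mathsf D_{\mathbf x}}\,\mathsf T_{\mathbf x}\sqrt{\mathsf D_{\mathbf x}}\big\|\le2\epsilon_r. \label{close}
\end{equation}

Sequences with the same label differ in at least $2\gamma r$ blocks. Their events are therefore disjoint, and their operators $\mathsf D_{\mathbf x}$ sum to at most 1.

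The simulated receiver behaves as above until Alice sends her label, hash function and masked string. It then applies the Kraus operators $\sqrt{\mathsf D_{\mathbf x}}$ for the sequences with that label, completed by a failure outcome. On outcome $\hat{\mathbf x}$, it defines $\hat m$ by removing the mask $h(\hat{\mathbf x})$. After a failure or an abort it fixes $\hat m$ arbitrarily and will reject. In the reveal phase it outputs $\hat m$ if Alice sends $\hat{\mathbf x}$ and the test (\ref{test}) passes, and outputs $\perp$ otherwise.

The extra measurement commutes with everything Alice does before sending her claim. Both receivers reject a claim with the wrong label. For a claim $\mathbf x$ with the right label, they output the same string on acceptance, and their acceptance operators are the two operators in (\ref{close}). The joint states of the output and Alice's systems are thus at distance at most $2\epsilon_r$, for every strategy.

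\section{Hiding against an Arbitrary Receiver}\label{appH}

A cheating Bob applies an instrument to $S^{\otimes r}$, announces $W^r$, and keeps a system $Q$ that includes $W^r$. Alice reads malformed announcements as a fixed symbol. Every completely positive map $\mathcal E$ factors as
\begin{equation}
\mathcal E(\sigma)=\mathcal R\Big(\sqrt{\mathcal E^\dagger(1)}\,\sigma\sqrt{\mathcal E^\dagger(1)}\Big) \label{factor}
\end{equation}
for some channel $\mathcal R$. Bob can postpone $\mathcal R$, so we may take $Q$ to be finite dimensional.

Let $\Omega$ be the event that Alice continues in step 3. Outside $\Omega$ nothing depends on $m$. We may therefore assume $\Pr(\Omega)\ge\epsilon$ and condition on $\Omega$. We claim that for all large $r$, uniformly in Bob's strategy,
\begin{equation}
H(X^r|Q)_\Omega\ge(1-2\delta)rK. \label{ent}
\end{equation}
If $|\mathcal W|=1$, then $\Omega$ is certain, and (\ref{ent}) follows from (b) by data processing.

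Otherwise, let $I$ be an independent uniform index in $\{1,\dots,r\}$, and put $Q'=(I,X^{I-1},Q)$. The chain rule gives $H(X^r|Q)_\Omega=rH(X_I|Q')_\Omega$. Implement step 3 by comparing $\chi$ with a uniform number in $[0,1]$. Define $\Omega'$ by the same comparison, but with $U_I$ replaced by a fixed symbol when $\hat q$ is computed. This changes $\hat q$ by at most $2/r$ in $\ell_1$ norm, so
\[
\Pr(\Omega\triangle\Omega')\le\frac{2}{r\nu}.
\]
The states conditioned on $\Omega$ and on $\Omega'$ are therefore at distance $O(1/(r\nu\epsilon))$.

The process that produces $W_I$, $Q'$ and the indicator of $\Omega'$ depends on $(X_I,U_I)$ only through the state $\sigma_{U_I}$. Indeed, the other blocks are independent and can be generated inside the process. Conditioned on $\Omega'$, the state of $X_IU_IW_IQ'$ thus has the form
\[
\sum_{x,u,w}p(x,u)\,|x,u,w\rangle\langle x,u,w|\otimes\mathcal E_w(\sigma_u),
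\]
with completely positive maps $\mathcal E_w$ that include the normalization. Put $\Lambda'_w=\mathcal E_w^\dagger(1)$. By (\ref{factor}) and data processing,
\[
H(X_I|Q')_{\Omega'}\ge H(X|SW)_{\omega[\Lambda']}.
\]
The distribution $q'$ of this family is the law of $(U_I,W_I)$ given $\Omega'$. The law given $\Omega$ is $\mathbb E[\hat q\,|\,\Omega]$, which is within $2\nu$ of $q$. So $\|q'-q\|_1\le3\nu$ for large $r$, and Lemma~\ref{rigid} gives $H(X_I|Q')_{\Omega'}\ge(1-\delta)K$. Passing from $\Omega'$ to $\Omega$ by (\ref{afw}) proves (\ref{ent}).

Let $\rho$ be the state of $X^rQ$ given $\Omega$, and let $\tau=2^{-rK}1\otimes\rho^Q$. Then (\ref{ent}) says that $D(\rho\|\tau)\le2\delta rK$. The substate theorem~\cite{JN} provides a state $\rho'$ within distance $\epsilon$ of $\rho$ such that
\[
\rho'\le(1-\epsilon^2)^{-1}\,2^{(D(\rho\|\tau)+1)/\epsilon^2}\,\tau .
\]
Dephasing $X^r$ preserves both properties, so we may take $X^r$ to be classical in $\rho'$. Revealing the label lowers the conditional min-entropy by at most $(\delta+2\gamma)rK$. Recalling that $\delta=\epsilon^4$ and $\gamma=4\epsilon^2$, we get
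\[
H_{\min}\big(X^r\,|\,Q,c(X^r)\big)_{\rho'}\ge(1-11\epsilon^2)rK-\epsilon^{-2}-1 .
\]
By (\ref{k}), this exceeds $k$ by an amount linear in $r$. The leftover hash lemma~\cite{Renner} states that $h(X^r)$ is then within distance $2^{-(H_{\min}-k)/2}$ of being uniform and independent of $(Q,c(X^r),h)$. For $\rho'$, Bob's final states for any two inputs are thus at distance $o(1)$. For $\rho$, they are at distance at most $2\epsilon+o(1)$, which is below $3\epsilon$ for large $r$.

\end{document}
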